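# Nested Barycentric Features and the Cost of Learning Linear Models in One Private Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a linear model with a convex Lipschitz loss can be learned in one round of $\varepsilon$-local differential privacy. Our upper and lower bounds on the risk agree up to universal constants for every dimension $d\ge4$, every sample size and every $\varepsilon\le1$. In particular, for $d\ge1/\alpha$, excess risk $\alpha$ takes $\varepsilon^{-2}\big(\Theta(d/\alpha^4)+e^{\Theta(1/\alpha)}\big)$ users. Earlier work placed the exponent between $\alpha^{-0.19}$ and roughly $\alpha^{-3}$. Our protocols linearize the loss by an explicit feature map, built from nested barycentric coordinates and local polynomials. Each user then reports one private bit about her weight vector. The lower bounds hold already for least absolute deviations regression.

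## 1 Introduction

Non-interactive local privacy makes two demands of a learner: (1) each user randomizes her data before sending anything, and (2) all users speak once, simultaneously. The first demand alone is well understood. Private stochastic gradient descent reaches excess risk $\alpha$ with $O(d/(\alpha\varepsilon)^2)$ users (Duchi et al., 2013). The second rules out gradient descent, because a user must describe her loss before anyone knows where it will be evaluated.

Smith et al. (2017) asked what this restriction costs. For linear models, the known bounds on the number of users are far apart. Dagan and Feldman (2020) proved a lower bound of $\exp(c\min\{d^{0.16},\alpha^{-0.19}\})$. Wang et al. (2020) proved an upper bound of $d\,(\alpha\varepsilon)^{-O(1/\alpha^3)}$, under approximate privacy.

The setting is as follows. Let $B$ be the Euclidean unit ball of $\mathbb R^d$. Each of $n$ users holds an independent copy of a random loss
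$$f(\theta)=\ell(\langle x,\theta\rangle),\qquad\theta\in B,$$
where $x\in B$ and the *link* $\ell:[-1,1]\to\mathbb R$ is convex and 1-Lipschitz. The link may depend on the user's label. User $i$ sends one message through a channel $Q_i$ with $Q_i(A\mid f)\le e^\varepsilon Q_i(A\mid f')$ for all $A,f,f'$. The channels may depend on public randomness, but not on other messages. The server then outputs $\hat\theta\in B$. With $F=\mathbb Ef$, the minimax risk is
$$R=\inf_{\text{protocols}}\ \sup_{\text{laws of }f}\ \Big(\mathbb EF(\hat\theta)-\min_BF\Big).$$
Throughout, $d\ge4$, $0<\varepsilon\le1$ and $N=n\varepsilon^2\ge2$. The letters $c,C$ and the symbols $\asymp,\Theta$ refer to universal constants. **None of these constants depends on $d$.**

**Our contribution.** We prove (Theorems 4 and 5) that
$$
R\asymp
\begin{cases}
\min\Big\{1,\ \big(d/N\big)^{1/4}+\dfrac1{\ln N}\Big\}, & N\le2^d,\\[3mm]
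\dfrac1d\,N^{-1/(d-1)}, & N>2^d.
\end{cases}\tag{1}
$$
Hence, for $\alpha$ below a universal constant, the optimal number of users $n^*$ satisfies
$$
\varepsilon^2n^*=
\begin{cases}
\Theta(d/\alpha^4)+e^{\Theta(1/\alpha)}, & d\ge1/\alpha,\\[1mm]
\big(1+\Theta(1/(\alpha d))\big)^{d-1}, & d<1/\alpha.
\end{cases}\tag{2}
$$
In high dimension the exponential term is thus added to the cost of the dimension and does not multiply it. The cost of the dimension itself rises from $d/\alpha^2$ to $d/\alpha^4$. Appendix A treats the hinge loss, smooth and strongly convex links, and logistic regression.

Our starting point is the nested barycentric coordinate system of Gottlieb et al. (2020). It is a sparse explicit feature map under which convex bodies become approximately linear, and refining it never forces earlier weights to change. We apply this idea to the parameter $\theta$ rather than to the data (Section 2). A user's loss then becomes a weight vector, and the population risk becomes the mean of these vectors, which can be estimated in one round.

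Attaching polynomials to the vertices gives a map with two parameters, depth and degree (Section 3). The best use of a growing sample is to raise the degree until it reaches order $d$, and from then on to subdivide (Section 4). Section 5 shows that no protocol does better.

### 1.1 Related Work

Work on one-round convex learning treats either general losses or linear models.

**General losses.** The protocol of Smith et al. (2017) uses $\tilde O(C^d\alpha^{-(d+1)}\varepsilon^{-2})$ users. Wang et al. (2020) reduced the power of $\alpha$ under high-order smoothness. Salehkaleybar et al. (2021) gave a multi-resolution estimator for smooth losses under a communication constraint, and our allocation of accuracy across scales is similar in spirit to theirs.

**Linear models.** Polynomial approximation was used for this problem by Zheng et al. (2017) and Wang et al. (2020). Its use through a kernel of bounded norm goes back at least to Shalev-Shwartz et al. (2011). The lower bound of Dagan and Feldman (2020) rests on two distributions with matching moments and large atoms at opposite points. We borrow that idea in Lemma 4. We place the pair on random hyperplanes near a hidden point, and analyze it with the Fourier slice theorem (Natterer, 1986).

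**Feature maps and factorization.** Edmonds et al. (2020) related locally private query release to matrix factorization. Theorem 3 uses a factorization mechanism with a variant of the randomizer of Duchi et al. (2013), and Lemma 6 is the standard information bound from these works. Sampling from a Gibbs measure is a familiar way to minimize a nearly convex function (Belloni et al., 2015). Writing an interpolant as a sum of corrections is the hierarchical basis method (Yserentant, 1986), and blending local polynomials is the partition of unity method (Melenk and Babuška, 1996).

## 2 The barycentric feature map

We first define the embedding (Section 2.1), and then bound the weights that represent a loss (Section 2.2). We write $\Omega_k$ for the volume of the unit ball of $\mathbb R^k$, and use the standard estimates
$$(2/\sqrt k)^k\le\Omega_k\le(2\pi e/k)^{k/2}.\tag{3}$$

In Sections 2–4 we assume that $\|x\|=1$ and $\ell(0)=0$. This loses nothing, since the norm of $x$ can be absorbed into $\ell$ and additive constants do not affect excess risk. We extend $\ell$ linearly beyond $[-1,1]$ to a convex 1-Lipschitz function on $\mathbb R$.

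### 2.1 Nested barycentric embedding

Gottlieb et al. split simplices at interior points. Such splits never shorten an existing edge, while we need uniform approximation. We therefore use the subdivision of Freudenthal (1942).

For $j\ge0$, let $h_j=2^{-j}$ and $Z_j=(h_j/\sqrt d)\,\mathbb Z$. The hyperplanes $p_i\in Z_j$ and $p_i-p_l\in Z_j$ ($i\ne l$) cut $\mathbb R^d$ into simplices, which we call the simplices of *stage $j$*. Their vertices lie in $Z_j^d$ and their diameters are at most $h_j$. Each stage refines the previous one, since it only adds hyperplanes.

For a point $p$ and a vertex $v$ of a stage-$j$ simplex containing $p$, let $\phi_{j,v}(p)$ be the barycentric coefficient of $v$. For all other $v$, let it be zero. The vector $\phi_j(p)=(\phi_{j,v}(p))_v$ is a probability vector, so its Euclidean norm is at most 1. If $p\in B$, it is supported on the finite set $V_j=Z_j^d\cap2B$.

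The interpolant of a function $g$ is
$$I_jg(p)=\sum_v\phi_{j,v}(p)\,g(v).$$
The operator $I_j$ fixes every function that is affine on each stage-$j$ simplex. In particular, it fixes affine functions, and $I_jI_{j-1}=I_{j-1}$. The last identity is our form of the refinement property in Theorem 1 of Gottlieb et al.

### 2.2 Weights and curvature

Refinement lets each stage store only a correction to the previous one. Convexity makes these corrections small.

**Theorem 1.** *For every loss $f$ there are vectors $s_j\in\mathbb R^{V_j}$ such that, for all $q\ge0$ and $\theta\in B$,*
$$I_qf(\theta)=\sum_{j=0}^q\langle s_j,\phi_j(\theta)\rangle,\qquad\text{and}\qquad\|s_j\|^2\le C^dh_j^{3-d}.$$

To prove this, we first show that few vertices see much curvature. The distributional derivative $\ell''$ is a nonnegative measure of mass at most 2. Put
$$\kappa_{j,v}=\ell''\big([\langle x,v\rangle-2h_j,\ \langle x,v\rangle+2h_j]\big).$$
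Let $r_v$ be $f$ minus its tangent at $v$, formed with the right derivative of $\ell$. Then
$$r_v(p)=\psi_v(\langle x,p-v\rangle),\quad\text{where }\psi_v(0)=0\text{ and }\psi_v\text{ is }\kappa_{j,v}\text{-Lipschitz on }[-2h_j,2h_j].\tag{4}$$

**Lemma 1.** *We have $|V_0|\le C^d$, and $\sum_{v\in V_j}\kappa_{j,v}^2\le C^dh_j^{1-d}$ for all $j\ge0$.*

*Proof.* The cubes of side $h_j/\sqrt d$ centered at the points of $V_j$ have disjoint interiors and lie in $3B$. With (3), this gives the first claim.

Fix $t\in\mathbb R$. The cubes whose centers satisfy $|\langle x,v\rangle-t|\le2h_j$ lie in a slab of width $5h_j$. So their number is at most
$$\frac{5h_j\cdot3^{d-1}\Omega_{d-1}}{(h_j/\sqrt d)^d}\le C^dh_j^{1-d}.$$
Integrating against $\ell''(dt)$ bounds $\sum_v\kappa_{j,v}$ by twice this quantity. Finally, $\kappa_{j,v}^2\le2\kappa_{j,v}$. ∎

*Proof of Theorem 1.* Let $s_{0,v}=f(v)$, and let $s_{j,v}=f(v)-I_{j-1}f(v)$ for $j\ge1$. By refinement,
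$$I_jf-I_{j-1}f=I_j(f-I_{j-1}f)=\langle s_j,\phi_j\rangle\quad\text{on }B,$$
so the sum telescopes.

We have $|s_{0,v}|\le2$. For $j\ge1$ we have $s_{j,v}=-I_{j-1}r_v(v)$, because $I_{j-1}$ fixes affine functions. Here $I_{j-1}r_v(v)$ is an average of values of $r_v$ within distance $2h_j$ of $v$. So (4) gives $|s_{j,v}|\le2h_j\kappa_{j,v}$, and Lemma 1 completes the proof. ∎

## 3 Approximating a convex loss

A *representation* consists of a finite-dimensional feature map $\Phi$ on $B$ and a weight vector $w(f)$ for each loss. Its *error* and its *norm* are
$$a=\sup_{f,\theta}|\langle w(f),\Phi(\theta)\rangle-f(\theta)|,\qquad\Lambda=\sup_f\|w(f)\|\cdot\sup_\theta\|\Phi(\theta)\|.$$

**Theorem 2.** *Let $k\ge1$ and $q\ge0$ be integers.*

1. *There is a representation with $a\le C/k$ and $\Lambda\le C^k$.*
2. *There is a representation with $a\le Ch_q/k$ and $\Lambda\le C^{d+k}h_q^{(3-d)/2}$.*

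*Proof.* The first representation does not subdivide. It uses the monomials
$$M(p)=(1,p,p^{\otimes2},\dots,p^{\otimes k}),$$
which satisfy $\|M(p)\|\le\sqrt{k+1}$ on $B$. The first item is then the case $\kappa=1$ of the following lemma.

**Lemma 2.** *Let $\psi$ be $\kappa$-Lipschitz on $[-1,1]$, with $\psi(0)=0$. There is a vector $w$ with $\|w\|\le C^k\kappa$ such that $|\langle w,M(p)\rangle-\psi(\langle x,p\rangle)|\le C\kappa/k$ for all $p\in B$.*

*Proof.* By Jackson's theorem (DeVore and Lorentz, 1993), some polynomial $\sum_{i\le k}c_it^i$ is uniformly within $C\kappa/k$ of $\psi$. This polynomial is bounded by $C\kappa$ on $[-1,1]$, so its Chebyshev coefficients are at most $2C\kappa$ in absolute value. By the three-term recurrence, the absolute coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. Hence $\sum_i|c_i|\le C^k\kappa$. Take $w=(c_ix^{\otimes i})_{i\le k}$. ∎

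For the second item, write $h=h_q$ and $M_v(p)=M((p-v)/h)$. To each $v\in V_q$ attach the features
$$\Psi_v(\theta)=\phi_{q,v}(\theta)\,\big(M_v(\theta)-I_qM_v(\theta)\big).$$
If $\phi_{q,v}(\theta)>0$, then $\theta$ and all vertices that enter $I_qM_v(\theta)$ are within distance $h$ of $v$. Therefore $\sum_v\|\Psi_v(\theta)\|^2\le4(k+1)$.

By (4), Lemma 2 applies to $t\mapsto\psi_v(ht)$ with $\kappa=h\kappa_{q,v}\le2h$. It gives a vector $w_v$ such that $\|w_v\|\le C^kh\kappa_{q,v}$ and $|\langle w_v,M_v\rangle-r_v|\le Ch/k$ on $v+hB$.

For every $v$ the function $f-r_v$ is affine, so $r_v-I_qr_v=f-I_qf$. The coefficients $\phi_{q,v}(\theta)$ sum to one, and so
$$\Big|\sum_v\langle w_v,\Psi_v(\theta)\rangle-\big(f(\theta)-I_qf(\theta)\big)\Big|\le Ch/k.$$

Now concatenate the stages:
$$\Phi=\Big(\big(2^{-(q-j)/4}\phi_j\big)_{j\le q},\ (\Psi_v)_{v\in V_q}\Big),\qquad w(f)=\Big(\big(2^{(q-j)/4}s_j\big)_{j\le q},\ (w_v)_{v\in V_q}\Big).$$
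By Theorem 1 and the preceding inequality, the error is at most $Ch/k$. Also $\|\Phi\|^2\le4(k+2)$. By Theorem 1 and Lemma 1,
$$\|w(f)\|^2\le C^dh^{3-d}\sum_{j\le q}2^{-(q-j)(d-7/2)}+C^{d+k}h^{3-d}.$$
The geometric sum is bounded because $d\ge4$. This proves Theorem 2. ∎

## 4 Learning algorithms

Any representation yields a protocol. Let $W=\sup_f\|w(f)\|$ and $\eta=(e^\varepsilon-1)/(e^\varepsilon+1)\ge\varepsilon/3$. User $i$ is assigned a public standard Gaussian vector $g_i$. She computes $w_i=w(f_i)$ and sends a bit $b_i\in\{\pm1\}$ with conditional mean
$$\eta\,\frac{\|w_i\|}{W}\operatorname{sign}\langle g_i,w_i\rangle.$$
Each value of the bit has probability between $(1-\eta)/2$ and $(1+\eta)/2$, so the channel is $\varepsilon$-private.

The server forms
$$\hat w=\frac{W\sqrt{\pi/2}}{\eta n}\sum_ib_ig_i,\qquad G(\theta)=\langle\hat w,\Phi(\theta)\rangle.$$
Given a subspace $V$ of dimension $m\ge1$, it draws $\hat\theta$ from the density on $B\cap V$ proportional to $e^{-G/\tau}$. Here $\tau=\sigma/\sqrt m$ and $\sigma=8\Lambda/\sqrt N$. The users need not know $V$.

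**Theorem 3.** *For a fixed subspace $V$, this protocol satisfies*
$$\mathbb EF(\hat\theta)-\min_{B\cap V}F\le4a+48\Lambda\sqrt{m/N}.$$

We first compare the estimation error with a Gaussian.

**Lemma 3.** *Let $g$ be a standard Gaussian vector. For every nonnegative convex function $H$,*
$$\mathbb EH(\hat w-\mathbb Ew_1)\le\mathbb EH(8Wg/\sqrt N).$$

*Proof.* For $w\ne0$ we have $\mathbb E[g\operatorname{sign}\langle g,w\rangle]=\sqrt{2/\pi}\,w/\|w\|$, so $\hat w$ is unbiased. Symmetrization with independent uniform signs $\xi_i$ bounds the left side by
$$\mathbb EH\Big(\frac{2W\sqrt{\pi/2}}{\eta n}\sum_i\xi_ib_ig_i\Big).$$
The vectors $\xi_ib_ig_i$ are independent standard Gaussians, and $2\sqrt{\pi/2}/\eta\le8/\varepsilon$. Finally, $t\mapsto\mathbb EH(tg)$ is even and convex, hence nondecreasing for $t\ge0$. ∎

*Proof of Theorem 3.* Let $\theta^*$ minimize $F$ on $K=B\cap V$. Put $U=(F-F(\theta^*))/\tau$ and $Y=(G-F)/\tau$. Let $\pi$ be the probability density on $K$ proportional to $e^{-U}$.

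Lemma 3 gives $\mathbb Ee^{\pm2Y(\theta)}\le\exp(2a/\tau+2\sigma^2/\tau^2)$. By Cauchy–Schwarz, the same bound holds for $\mathbb Ee^{Y(\theta')-Y(\theta)}$, for all $\theta,\theta'$.

Convexity gives $U((\theta+\theta^*)/2)\le U(\theta)/2$. A change of variables then gives $\int_Ke^{-U/2}\le2^m\int_Ke^{-U}$, that is, $\mathbb E_\pi e^{U/2}\le2^m$.

Since $1/\mathbb E_\pi e^{-Y}\le\mathbb E_\pi e^Y$, we obtain
$$\mathbb Ee^{U(\hat\theta)/2}=\mathbb E\,\frac{\mathbb E_\pi e^{U/2-Y}}{\mathbb E_\pi e^{-Y}}\le\mathbb E_{\theta,\theta'\sim\pi}\Big[e^{U(\theta)/2}\,\mathbb Ee^{Y(\theta')-Y(\theta)}\Big]\le2^me^{2a/\tau+2\sigma^2/\tau^2}.$$
By Jensen's inequality,
$$\tau\,\mathbb EU(\hat\theta)\le2\tau m\ln2+4a+4\sigma^2/\tau\le4a+6\sigma\sqrt m.\qquad∎$$

**Adaptive choice of subspace.** With $V=\mathbb R^d$, the dimension multiplies the exponential norm of the representation. The server can avoid this by learning $V$ from a separate group of users. Both groups speak in the same round.

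**Theorem 4.** *We always have $R\le C\big((d/N)^{1/4}+1/\ln N\big)$. If $N>2^d$, then also $R\le CN^{-1/(d-1)}/d$.*

*Proof.* Split the users into two groups, each of size at least $n/3$. Let $k=\max\{1,\lfloor c\ln N\rfloor\}$, with $c$ small enough that the first representation of Theorem 2 has $\Lambda\le CN^{1/4}$.

The first group applies the randomizer to $xx^\top$, which has Frobenius norm 1. Let $\hat\Sigma$ be the symmetric part of the resulting estimate of $\Sigma=\mathbb Exx^\top$, and let $\Delta=\|\hat\Sigma-\Sigma\|_{\rm op}$. A $d\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt d$. So Lemma 3 gives $\mathbb E\Delta\le C\sqrt{d/N}$.

Let $V$ be spanned by the top $m=\min\{d,k^2\}$ eigenvectors of $\hat\Sigma$. If $e\perp V$ and $0<\|e\|\le1$, then Weyl's inequality and $\operatorname{tr}\Sigma=1$ give
$$e^\top\Sigma e\le\lambda_{m+1}(\Sigma)+2\Delta\le k^{-2}+2\Delta.$$
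Moving $\theta$ by $e$ changes $F$ by at most $\mathbb E|\langle x,e\rangle|\le(e^\top\Sigma e)^{1/2}$. Projecting a minimizer of $F$ onto $V$ therefore shows that
$$\mathbb E\min_{B\cap V}F-\min_BF\le1/k+C(d/N)^{1/4}.$$

The second group uses the first representation of Theorem 2. Its messages are independent of $V$, so Theorem 3 applies conditionally on $V$. It adds at most $C/k+CkN^{-1/4}\le C/\ln N$. This proves the first bound.

For the second bound, let $C_1$ be a large universal constant and put $\bar h=C_1N^{-1/(d-1)}$. If $\bar h>1$, the first bound and $N>2^d$ give $R\le C/d\le C\bar h/d$.

Otherwise choose $q\ge0$ with $\bar h\le h_q\le2\bar h$. Use the second representation of Theorem 2, with $k=d$ and $V=\mathbb R^d$. Theorem 3 gives
$$R\le\frac{Ch_q}d+C^dh_q\big(Nh_q^{d-1}\big)^{-1/2}\le\frac{Ch_q}d+C^dC_1^{-(d-1)/2}h_q.$$
For $C_1$ large enough, the last term is at most $h_q/d$ for every $d\ge4$. ∎

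## 5 Lower bounds

We now show that each term of (1) is necessary.

**Theorem 5.** *There are universal constants $c,d_0$ for which the following hold.*

1. *For every integer $k$ with $2\le k\le d$, we have $R\ge cN^{-1/(k-1)}/k$.*
2. *If $d\ge d_0$ and $N\le d^2$, then $R\ge c\min\{1,d/N\}^{1/4}$.*

*Both bounds hold for the loss $|\langle x,\theta\rangle-y|$ with $|y|\le1$, even if $\hat\theta$ is compared only with points of norm at most $3/4$.*

Both constructions encode a sign in the position of a hyperplane relative to a hidden point. The next three lemmas show that a private channel conveys almost nothing about this sign.

**Lemma 4.** *Let $k\ge2$ and $t_0=1/(20k)$. There is a random variable $t\in[-1,1]$ such that $\Pr[t=t_0]\ge10/11$ and $\mathbb Et^j=0$ for all odd $j\le k$.*

*Proof.* Let $p$ be an odd polynomial of degree at most $k$. Bernstein's inequality states that $|p'(y)|\le k\|p\|_\infty/\sqrt{1-y^2}$ on $(-1,1)$. Since $p(0)=0$, it gives $|p(t_0)|\le\|p\|_\infty/10$.

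By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $1/10$, with $\int p\,d\nu=p(t_0)$ for all such $p$. Let $\mu$ be $\nu^-$ plus the reflection of $\nu^+$ about zero. Then $\mu\ge0$ and $\int p\,d\mu=-p(t_0)$. Add a unit atom at $t_0$ to $\mu$ and normalize. ∎

From now on, $t$ is this variable, $u$ is uniform on the unit sphere of $\mathbb R^k$, and $z$ is uniform in the ball of radius $1/2$ in $\mathbb R^k$. All three are independent. Let $0<h\le1/2$. For a bounded measurable $g:S^{k-1}\times[-1,1]\to\mathbb R$, define
$$Tg(z)=\mathbb E_{u,t}\big[g(u,\langle u,z\rangle+ht)-g(u,\langle u,z\rangle-ht)\big],\qquad\|g\|_2^2=\mathbb E_u\int_{-1}^1g(u,y)^2dy.$$

**Lemma 5.** $\ \mathbb E_z(Tg(z))^2\le4(9h)^{k-1}\|g\|_2^2.$

*Proof.* Extend $g$ by zero, and put $H_u(y)=\mathbb E_t[g(u,y+ht)-g(u,y-ht)]$. Then $Tg(z)=\mathbb E_uH_u(\langle u,z\rangle)$. With the convention $\hat H(\omega)=\int H(y)e^{-i\omega y}dy$,
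$$\hat H_u(\omega)=2i\,\hat g(u,\omega)\,\mathbb E\sin(h\omega t).$$
Taylor's theorem and the vanishing moments give
$$|\mathbb E\sin(h\omega t)|\le\min\big\{1,(eh|\omega|/k)^{k+1}\big\}\le(eh|\omega|/k)^{(k-1)/2}.$$
So by Plancherel's theorem,
$$\mathbb E_u\int|\hat H_u(\omega)|^2|\omega|^{1-k}d\omega\le8\pi(eh/k)^{k-1}\|g\|_2^2.\tag{5}$$

Let $\psi$ be a smooth, compactly supported real function on $\mathbb R^k$. Its marginal in direction $u$ has Fourier transform $\omega\mapsto\hat\psi(\omega u)$. Hence
$$\int Tg(z)\psi(z)\,dz=\frac1{2\pi}\mathbb E_u\int\hat H_u(\omega)\overline{\hat\psi(\omega u)}\,d\omega.\tag{6}$$
Polar coordinates and Plancherel's theorem give
$$\mathbb E_u\int|\hat\psi(\omega u)|^2|\omega|^{k-1}d\omega=\frac{2(2\pi)^k}{k\Omega_k}\int\psi^2.\tag{7}$$
Apply Cauchy–Schwarz to (6), insert (5) and (7), and take the supremum over $\psi$ with $\int\psi^2=1$. This yields
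$$\int_{\mathbb R^k}(Tg)^2\le\frac{8(2\pi eh/k)^{k-1}}{k\Omega_k}\|g\|_2^2.$$
The density of $z$ is at most $2^k/\Omega_k$, and $\Omega_k^2\ge(4/k)^k$ by (3). So $\mathbb E_z(Tg)^2\le4(\pi eh)^{k-1}\|g\|_2^2$, and $\pi e<9$. ∎

**Lemma 6.** *Let $(P,P')$ be a random pair of data distributions such that $\mathbb E(\mathbb E_Pg-\mathbb E_{P'}g)^2\le\zeta\|g\|_\infty^2$ for every fixed bounded $g$. For every protocol, the expected Kullback–Leibler divergence between its transcripts under $P$ and under $P'$ is at most $9N\zeta$.*

*Proof.* Condition on the public randomness. The messages are then independent, so their divergences add. Fix a user, and let $\mu$ be the law of her message on one fixed input. On any input, the density $q_m$ of the message $m$ with respect to $\mu$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Her divergence is at most the $\chi^2$ divergence, which is at most
$$e^\varepsilon\int(\mathbb E_Pq_m-\mathbb E_{P'}q_m)^2d\mu(m).$$
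Apply the hypothesis to $g=q_m-1$, and use $e^\varepsilon(e^\varepsilon-1)^2\le9\varepsilon^2$. ∎

We can now prove the two items of Theorem 5.

**Hiding a sign.** Regard $\mathbb R^k$ as a subspace of $\mathbb R^d$, and set $h=\frac19(600N)^{-1/(k-1)}$. Under $P_{z,\pm}$, a user holds
$$x=u,\qquad y=\langle u,z\rangle\pm ht\operatorname{sign}u_1.$$
The expectations of $g$ under these two laws differ by $T(g\cdot\operatorname{sign}u_1)(z)$. By Lemma 5, Lemma 6 applies with $\zeta=8/(600N)$. Pinsker's inequality then bounds the total variation distance between the two transcripts by $1/4$, on average over $z$.

Let $F_\pm$ be the two risks. We have $F_+(z+p)=F_-(z-p)$ for all $p$. Thus $F_++F_-$ is convex and symmetric about $z$, and
$$F_+(\theta)+F_-(\theta)\ge2F_+(z)\quad\text{for all }\theta.\tag{8}$$

Put $\rho=ht_0$, $\lambda=\mathbb E|u_1|$ and $\chi=k\lambda^2$. Since $\mathbb Eu_1^2=1/k$ and $\mathbb Eu_1^4\le3/k^2$, Hölder's inequality gives $1/3\le\chi\le1$. Take $p=\rho k\lambda e_1$. Then $\|p\|\le\rho\sqrt k$, so $\|z\pm p\|\le3/4$. Moreover,
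$$F_+(z+p)=\mathbb E\big|\rho k\lambda|u_1|-ht\big|,\qquad F_+(z)=h\,\mathbb E|t|.$$
Conditionally on $t=t_0$, Cauchy–Schwarz bounds the first expectation by $\rho\sqrt{1-\chi}\le\rho(1-\chi/2)$. Conditionally on any other $t$, it is at most $h|t|+\rho\chi$. Therefore
$$F_+(z)-F_+(z+p)\ge\rho\chi\Big(\frac5{11}-\frac1{11}\Big)\ge\frac\rho9.\tag{9}$$

By (8) and (9), for every $\theta$ the two excess risks over the ball of radius $3/4$ sum to at least $2\rho/9$. The same argument applies to the excess over $z\pm p^*$, where $z+p^*$ is any minimizer of $F_+$ on $\mathbb R^k$, and these excess risks are nonnegative. Such a minimizer satisfies $\lambda\|p^*\|-h\mathbb E|t|\le h\mathbb E|t|$. We need one with $\|p^*\|\le1/4$, which we obtain as follows. By convexity and the symmetry of the last $k-1$ coordinates, we may take $p^*=se_1$. Conditioning on $t$ as above gives
$$F_+(z+se_1)-F_+(z)\ge\tfrac9{11}\lambda|s|-2\rho.$$
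Hence $|s|\le3\rho/\lambda\le3\rho\sqrt{3k}\le1/4$.

The two-point testing bound now shows that the expected excess risk, averaged over $z$ and the sign, is at least
$$\frac\rho9\Big(1-\frac14\Big)=\frac h{240k}\ge\frac ck\,N^{-1/(k-1)}.$$
This proves the first item.

**Hiding a direction.** Set
$$\delta=c_1\min\{1,d/N\}^{1/4},\qquad k=\lceil4\log_2(1/\delta)\rceil+2,\qquad h=10k\delta,\qquad D=d-k.$$
Choose the universal constant $c_1$ small enough that $h\le1/18$ and $18c_1^4\le1/64$. Since $N\le d^2$, we have $\delta\ge c_1d^{-1/4}$. So for large $d_0$ we have $D\ge d/2$ and $2/\sqrt D\le\delta/10$. Note that $ht_0=\delta/2$.

Let $v$ be uniform in $\{\pm1\}^D$. Under $P_{z,v}$, draw $u$, $t$ and a uniform sign $s$ independently. Then draw $X\in\{\pm1\}^D$ with conditionally independent coordinates of means $s\delta v_i$, and put $b=\langle u,z\rangle+sht$. The user holds
$$x=(u,X/\sqrt D)/\sqrt2,\qquad y=b/\sqrt2.$$
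Let $P_z$ be the same law, except that $X$ is uniform and independent of everything else.

Expand a function with $\|g\|_\infty\le1$ as $g=\sum_Sg_S(u,b)\prod_{i\in S}X_i$. Then $\sum_Sg_S^2\le1$ pointwise. By the orthogonality of parities,
$$\mathbb E_v\big(\mathbb E_{P_{z,v}}g-\mathbb E_{P_z}g\big)^2=\sum_{S\ne\emptyset}\delta^{2|S|}\big(\mathbb E[s^{|S|}g_S(u,b)]\big)^2.$$
The sets of even size contribute at most $\delta^4$. For a set of odd size, the inner expectation equals $\frac12Tg_S(z)$. By Lemma 5, the odd sets together contribute at most $2(9h)^{k-1}\le2^{2-k}\le\delta^4$, on average over $z$. So Lemma 6 bounds the expected divergence between the transcripts by
$$18N\delta^4\le d/64\le D/32.$$

Write a parameter as $(\theta,\theta')\in\mathbb R^k\times\mathbb R^D$, and let $r=\langle v,\theta'\rangle/\sqrt D$. Let $\hat r$ be the value of $r$ at the server's output. Under $P_z$ the output is independent of $v$, so $\mathbb Ee^{\xi\hat r}\le e^{\xi^2/(2D)}$ for all real $\xi$. As in Russo and Zou (2016), we apply the Donsker–Varadhan inequality. It shows that under $P_{z,v}$,
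$$\xi\,\mathbb E\hat r\le D/32+\xi^2/(2D).$$
Taking $\xi=D/4$ gives $\mathbb E\hat r\le1/4$.

It remains to convert this into risk. Given $s$, the variable $\langle X,\theta'\rangle/\sqrt D$ has mean $s\delta r$ and variance at most $1/D$. So $\sqrt2F(\theta,\theta')$ is within $1/\sqrt D$ of
$$\mathbb E\big|\langle u,\theta-z\rangle+s(\delta r-ht)\big|.$$
Averaging over $s$ shows that this is at least $L(r)=\mathbb E|\delta r-ht|$, with equality at $\theta=z$. Since $ht=\delta/2$ with probability at least $10/11$,
$$L(r)-L(1/2)\ge\tfrac9{11}\,\delta\,|r-1/2|.$$
Compare the output with $(z,v/(2\sqrt D))$, which has $r=1/2$ and norm below $3/4$. The expected excess risk is at least
$$\frac1{\sqrt2}\Big(\frac{9\delta}{44}-\frac2{\sqrt D}\Big)\ge\frac\delta{15}.$$
This proves the second item, and Theorem 5. ∎

**Corollary 1.** *Formulas (1) and (2) hold.*

*Proof.* The upper bound in (1) is Theorem 4, together with the bound $R\le1$ attained by $\hat\theta=0$.

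For the lower bound when $N>2^d$, take $k=d$ in Theorem 5. When $N\le2^d$, take $k=\min\{d,\lceil\log_2N\rceil+1\}$, which gives $R\ge c/\ln N$. Up to a constant, this dominates $\min\{1,d/N\}^{1/4}$ unless $N\le d^2$ and $d\ge d_0$. In that case the second item of Theorem 5 applies.

The upper bounds in (2) follow by substitution in Theorem 4. Conversely, suppose that $R\le\alpha$. For small $\alpha$ this forces $N\ge2$, since $R$ is nonincreasing in $n$.

- If $N\le2^d$, then (1) gives $N\ge cd/\alpha^4$ and $N\ge e^{c/\alpha}\ge(1+c/(\alpha d))^{d-1}$.
- If $N>2^d$, then (1) gives $N^{1/(d-1)}\ge\max\{2,c/(\alpha d)\}$. When $d\ge1/\alpha$, we also have $2^d\ge\max\{cd/\alpha^4,2^{1/\alpha}\}$. ∎

## 6 Discussion and future work

We have found the minimax risk of one-round private learning for convex Lipschitz linear models, uniformly in the dimension. Its three regimes reflect three tasks: finding the relevant subspace, raising the degree of the feature map, and refining its simplices.

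The results concern sample size. Our feature maps have dimension exponential in the degree, and we do not claim a running time polynomial in $n$. We have not treated $\varepsilon>1$ or $d\le3$. Efficient protocols with these guarantees, and the sharp constant in the exponent $\Theta(1/\alpha)$, are natural next questions.

## Appendix A. Bounds for particular losses

We specialize the preceding arguments to three families of links.

**Example: Hinge loss.** The lower bound persists when all users share the link $\ell(r)=\max\{0,1/4-r\}$, with the label absorbed into $x$.

**Corollary 2.** *For this link in dimension $d+1$, the minimax risk is at least a universal constant times the right side of (1).*

*Proof.* Take an instance $(x,y)$ from Theorem 5, with risk $F$, and write the new parameter as $(\theta,\theta_0)$. With probability $1/8$, give the user the vector $(sx/8,\ 1/2-sy/4)$, where $s$ is a uniform sign. Otherwise give her $(0,1/2)$ or $(0,-1/4)$, with equal probability. All of these vectors lie in the unit ball.

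The last two types contribute a constant plus $\frac7{64}|\theta_0-1/2|$ to the risk. The contribution of the first type is $\frac6{64}$-Lipschitz in $\theta_0$, and equals $F(\theta)/128$ at $\theta_0=1/2$. So the risk is at least a constant plus $F(\theta)/128$, with equality at $\theta_0=1/2$.

If $\|\theta\|\le3/4$, then $(\theta,1/2)$ is feasible. Each user can carry out this transformation locally, so Theorem 5 applies. ∎

**Example: Smooth and strongly convex links.** For $\beta\ge1$, let $R_\beta$ be the minimax risk when $\ell'$ is also $\beta$-Lipschitz. For $\mu$-strongly convex links, the lower bound of Dagan and Feldman stops growing once $\alpha<\mu$. In fact, constant strong convexity does not help.

**Corollary 3.** *If $d^2\le N\le2^d$, then*
$$R_\beta\asymp\min\{1/\ln N,\ \beta/\ln^2N\}.$$
*This remains true if the links are required to be $\frac1{400}$-strongly convex.*

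*Proof.* For a function with $\beta$-Lipschitz derivative, Jackson's theorem gives error $C\beta/k^2$ at degree $k$. Using the best approximation in Lemma 2 therefore gives $a\le C\min\{1/k,\beta/k^2\}$. Choose $k\asymp\ln N$ with $\Lambda\le CN^{1/8}$, and apply Theorem 3 with $V=\mathbb R^d$. Its second term is at most $CN^{-1/8}\le C/\ln^2N$.

For the lower bound, use the hidden sign construction with $k$ as in Corollary 1, so that $\rho\ge c/\ln N$. Put $w=\rho/9$ and $\gamma=\min\{1,\beta w\}\ge w$. Let $H$ be the Huber function, equal to $r^2/(2w)$ for $|r|\le w$ and to $|r|-w/2$ otherwise. Use the link
$$\ell(r)=\frac\gamma2H(r-y)+\frac{(r-y)^2}{800}.$$
On $[-1,1]$ it is 1-Lipschitz, $\beta$-smooth and $\frac1{400}$-strongly convex. It is even in $r-y$, so (8) still holds.

We have $|r|-w/2\le H(r)\le|r|$ and $\mathbb Et=0$. Hence the gain in (9) is now at least
$$\frac\gamma2\Big(\frac\rho9-\frac w2\Big)-\frac{\rho^2}{800}\ge\frac{\gamma\rho}{72}.$$
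The two-point testing bound, applied to the excess risks over $B$, gives $R_\beta\ge c\gamma\rho\ge c\min\{\rho,\beta\rho^2\}$. ∎

**Example: Logistic regression.** The link $\ln(1+e^{-r})$ is analytic for $|r|<\pi$, so its Taylor coefficients satisfy $|c_i|\le C2^{-i}$. For $x\in B$, take features $(2^{-i/2}\theta^{\otimes i})_{i\le k}$ and weights $(2^{i/2}c_ix^{\otimes i})_{i\le k}$. This representation has norm at most $C$ and error at most $C2^{-k}$. Theorem 3 with $k$ large gives the following, which improves the quasi-polynomial bound of Zheng et al. (2017).

**Corollary 4.** *Logistic regression on the unit ball can be solved to excess risk $\alpha$ in one round with $O(d/(\alpha\varepsilon)^2)$ users.*
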